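# Past One Half: Single-Sample Prophet Inequalities with $k$ Selections, for One Good and for Many

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker sees independent values one at a time, may keep $k$ of them, and knows only one sample from each distribution. McIntyre, Steinberg, Westbrook and Zhang [1] showed that using the $k^{th}$ largest sample as a threshold has competitive ratio exactly $\frac12$.

We give an algorithm whose ratio exceeds $\frac12$ for every $k\ge2$. The ratio is $\frac7{12}$ for two selections, $\frac{19}{30}$ for three, and at least $1-1/(\sqrt k+\frac12)$ in general. For every $k\le8$, we prove that no comparison-based algorithm does better. A variant is individually fair and has ratio tending to $1$.

We then pass $\frac12$ in a much larger problem, with many goods, at least $k$ copies of each, and buyers who have XOS valuations. Here one sample per buyer gives the ratio
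$$\max\Big\{1-\Big(\frac{k}{k+1}\Big)^k,\ 1-\frac{8}{\sqrt k}\Big\},$$
whatever the number of goods or the size of the bundles. A loss of order $1/\sqrt k$ is unavoidable.

**Keywords:** Online algorithms, prophet inequalities, single sample, $k$-select, combinatorial auctions, fairness

## 1 Introduction

Imagine that you have $k$ openings to fill and a line of candidates to interview. Every candidate needs an answer before the next one walks in. All you know in advance is how each of them scored on one practice interview. How close can you come to the team you would have picked with hindsight?

Formally, independent nonnegative random variables $X_1,\dots,X_n$ with finite means are revealed in an order fixed in advance. We are first given independent samples $Y_1,\dots,Y_n$, where $Y_i$ has the distribution of $X_i$. We may hire at most $k$ candidates, while a *prophet* collects the $k$ largest values. An algorithm is *$\rho$-competitive* if $\mathbb E[\mathrm{ALG}]\ge\rho\,\mathbb E[\mathrm{PROPHET}]$ on every instance.

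For $k=1$, the best ratio is $\frac12$ even with known distributions [2], and one sample is enough to reach it [3]. Pashkovich and Sayutina [4] proved that the $k^{th}$ largest sample is a $\frac12$-competitive threshold for $k=2$. Theorem 5 of [1] proves this for all $k$ and shows that the threshold never guarantees more; see also Nuti and Westbrook [5].

For large $k$, a better threshold loses only $O(\sqrt{\log k/k})$ [5], and the algorithm of Azar, Kleinberg and Weinberg [6] loses $O(1/\sqrt k)$. This order of loss is necessary even with known distributions [7]. These bounds are asymptotic, and we know of no published single-sample ratio above $\frac12$ for $k=2$.

Recent work has carried the ratio $\frac12$ to matroids [8, 9] and to auctions with XOS buyers [10, 11]. In this paper we show that a second copy of each good is already enough to pass $\frac12$, both for hiring and for XOS auctions.

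### 1.1 Our results

Our ratio for $k$ selections comes from a short recursion.

**Definition 1.** For $\gamma\in[0,1]$ and integers $0\le m,c\le k$, set $D_0(c)=0$, $D_m(0)=\gamma m$, and
$$D_m(c)=\max\Big\{0,\ \frac{D_{m-1}(c)+D_m(c-1)-(1-\gamma)}2\Big\}\qquad(m,c\ge1).$$
Let $\gamma_k$ be the largest $\gamma$ for which $D_k(k)=0$.

The largest value exists because $D_k(k)$ is continuous in $\gamma$ and vanishes at $\gamma=0$. Write $\mathrm{Top}(z)$ for the indices of the $\min(k,n)$ largest entries of a vector $z$, with ties broken by fixed labels.

**Theorem 1.** *For every $k$, Algorithm 1 uses one sample per candidate, makes at most $k$ hires, and satisfies*
$$\Pr[\mathrm{ALG}\text{ hires }i\mid X_i]=\gamma_k\Pr[i\in\mathrm{Top}(X)\mid X_i]\quad\text{for every }i.$$
*In particular it is $\gamma_k$-competitive. Moreover, $\gamma_k\ge1-\dfrac1{\sqrt k+1/2}$.*

Like the threshold rule of [1], Algorithm 1 belongs to the following class.

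**Definition 2.** An algorithm is *comparison-based* if it uses samples and values only by comparing them with each other. It may be randomized, and it may know the identities of the candidates and their arrival order.

**Theorem 2.** *Let $t_k=\binom{2k}k4^{-k}$. No comparison-based single-sample algorithm has a ratio larger than*
$$\beta_k=1-\frac{1-t_k}{2k\,t_k}.$$
*For $k\le8$ we have $\gamma_k=\beta_k$. For $k\ge9$ we have $1-\gamma_k\le\frac65(1-\beta_k)$.*

The optimal comparison-based ratios therefore begin as follows.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\gamma_k=\beta_k$ | $\frac12$ | $\frac7{12}$ | $\frac{19}{30}$ | $\frac{187}{280}$ | $\frac{437}{630}$ | $\frac{1979}{2772}$ | $\frac{4387}{6006}$ | $\frac{76627}{102960}$ |
| rounded | .500 | .583 | .633 | .668 | .694 | .714 | .730 | .744 |

Following Arsenis and Kleinberg [12], an algorithm is IIF if $\Pr[\text{hire }i\mid X_i=x]$ does not depend on $i$, and TIF if it does not depend on the arrival order. The existence of such an algorithm with ratio tending to $1$ was left open in [1]. One sample suffices for this too.

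**Corollary 3.** *For continuous distributions and $n\ge k$, there is a single-sample $k$-select algorithm that is IIF, TIF and $(1-\frac1k)\gamma_k$-competitive.*

Our last result replaces the single kind of opening by many goods.

**Definition 3.** In a *multi-unit XOS auction*, there are finitely many goods, and good $j$ has $k_j\ge k$ copies. Each $X_i$ is a random valuation on sets of goods that is XOS, meaning a maximum of nonnegative additive functions. The valuations are independent and have finite means. On arrival, buyer $i$ reveals $X_i$ and irrevocably receives a set of goods, at most one copy of each. The prophet earns the largest total value of a feasible allocation.

With one good, this is the $k$-select problem.

**Theorem 4.** *Multi-unit XOS auctions have single-sample algorithms with competitive ratios*

*(a) $1-\big(\frac k{k+1}\big)^k$, which is at least $\frac59$ for $k\ge2$, and*

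*(b) $1-8/\sqrt k$.*

The best earlier ratio we know that is independent of the number of goods is $\frac12$, due to Cristi and Zhang [10] and Kaplan and Naori [11]. Sample-based ratios close to $1$ are known for general resource allocation [13, 14], but they require the supply to grow with the number of goods. By [7], part (b) is optimal up to the constant $8$.

The rule of [1] keeps some advantages. It is deterministic and fast, and it tolerates an order chosen after the values are seen. Our algorithms are randomized, they need the order to be fixed before the draws, and we make no claim about their running time.

### 1.2 Our techniques

For Theorem 1, we maintain a vector that mixes samples with observed values and always has the distribution of $X$. This idea comes from the matroid algorithms of Abdi et al. [8, 9]. We attach to the vector a counter, advanced by threshold rules of the kind Alaei [15] and Jiang, Ma and Zhang [16] use for known distributions. The new step is to advance the counter in stages of geometric length. Such stages satisfy an identity that exactly absorbs the effect of exchanging a sample for a value.

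For Theorem 2, the upper and lower bounds reduce to the same first-passage problem for a fair coin. Ramsey's theorem removes the information carried by indices. It is used in a similar way on values in [17].

For Theorem 4(a), we take from [10, 11] the method of reshuffling past buyers and conditioning on future samples. We add a family of linear inequalities for the number of copies sold. The same constant arises for supply-based pricing with known distributions [18].

For Theorem 4(b), we split the sample and run one selection problem per good, as Chawla and Dang [19] do, building on [20]. Buyers choose their bundles from a scaled linear program on a random prefix, as in Kesselheim et al. [21]. Our contribution is to show that this combination loses only $O(1/\sqrt k)$. Two martingales, running in opposite directions, bound the excess demand for each good by a small fraction of its expected demand. No union bound over goods is needed.

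## 2 An Algorithm for $k$ Selections

Throughout this section, $\gamma=\gamma_k$.

### 2.1 A schedule for the counter

Consider a counter with values in $\{0,\dots,k\}$. For $\theta\in[0,k]$, a *trial with threshold $\theta$* raises the counter from $b$ to $b+1$ with probability
$$q_\theta(b)=\min\{1,(\theta-b)_+\}.$$
A *stage* consists of $G$ trials with the same threshold, where $\Pr[G=g]=2^{-g-1}$ for $g\ge0$. Note that $\mathbb E[G]=1$.

Given thresholds $\theta_1,\dots,\theta_k$, let $\mu_m$ be the distribution of a counter that starts at $0$ and goes through stages $1,\dots,m$. Let $T_m$ be the transition matrix of one trial with threshold $\theta_m$. Then $\mu_m=\mu_{m-1}\sum_g2^{-g-1}T_m^g$, and so
$$2\mu_m=\mu_{m-1}+\mu_mT_m.\tag{1}$$

**Lemma 1.** *The thresholds can be chosen so that $\mu_m$ has mean $\gamma m$ for all $m\le k$.*

*Proof.* We choose them in order. The expected gain of stage $m$ is continuous in $\theta_m$ and is zero at $\theta_m=0$. If some threshold gives gain $\gamma$, we use it. Otherwise we use $\theta_m=k$, and the gain is less than $\gamma$.

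Let $U_m(c)$ be the expectation of $\min(V,c)$ for $V\sim\mu_m$. Identity (1) says that $\mu_m-\mu_{m-1}=\mu_mT_m-\mu_m$, so
$$U_m(c)-U_{m-1}(c)=\sum_{b<c}\mu_m(b)\,q_{\theta_m}(b).$$
The sum is at most $\gamma$ and at most $\mu_m(V<c)$. It equals $\mu_m(V<c)$ if $c\le\theta_m$. If $c>\theta_m$, it equals the whole gain, which is then $\gamma$. Hence
$$U_m(c)-U_{m-1}(c)=\min\{\gamma,\ \mu_m(V<c)\}.\tag{2}$$

Put $d_m(c)=\gamma m-U_m(c)\ge0$. Since $\mu_m(V<c)=1-U_m(c)+U_m(c-1)$, equation (2) gives
$$2d_m(c)\ge d_{m-1}(c)+d_m(c-1)-(1-\gamma),$$
with equality unless $\mu_m(V<c)>\gamma$. In that case $\mu_{m'}(V<c)>\gamma$ for all $m'\le m$, because the counter never decreases, and (2) gives $d_m(c)=0$.

Thus $d$ satisfies the recursion and boundary conditions of Definition 1. It follows that $U_k(k)=\gamma k$, so each of the $k$ stages gains exactly $\gamma$. □

We fix these thresholds from now on.

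### 2.2 The algorithm

The algorithm follows a simulation whose state is a vector $Z$ and a counter $V$.

**Algorithm 1: Single-Sample $k$-select Algorithm**

*The simulation.* Start with $Z=Y$ and $V=0$. When candidate $i$ arrives:

1. Let $Z'$ be $Z$ with entry $i$ changed from $Y_i$ to $X_i$. Let $m$ and $m'$ count the candidates before $i$ in $\mathrm{Top}(Z)$ and in $\mathrm{Top}(Z')$.
2. If $m=m'$: when $i\in\mathrm{Top}(Z')$, apply a whole stage with threshold $\theta_{m'+1}$ to $V$. Then, in either case, set $Z\leftarrow Z'$.
3. If $m\ne m'$: when $i\in\mathrm{Top}(Z')$, apply one trial with threshold $\theta_{m'+1}$ to $V$. Then, in either case, set $Z\leftarrow Z'$ with probability $\frac12$.

*The hiring rule.* Draw one uniform $\xi\in[0,1)$ at the start. Let $\Delta_i$ be the increase of $V$ at step $i$. Compute its expectation $p_i$ over all the coins of the simulation, holding $Y,X_1,\dots,X_i$ fixed. Hire $i$ if the interval
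$$[\,p_1+\dots+p_{i-1},\ p_1+\dots+p_i\,)$$
contains a point of $\xi+\mathbb Z$.

Each step performs at most one trial in expectation, so $p_i\le1$. Given the input, candidate $i$ is therefore hired with probability exactly $p_i$. Since $V\le k$, we have $\sum_ip_i\le k$ on every input, so at most $k$ candidates are hired.

### 2.3 Algorithm is $\gamma_k$-competitive

We may generate the input by drawing two values for each candidate and letting a fair coin decide which is the sample. Condition on these pairs. A *configuration* chooses one member of each pair, so $X$ and $Y$ are both uniform configurations. Let $m_i(z)$ be the number of candidates before $i$ in $\mathrm{Top}(z)$.

**Lemma 2.** *Just before step $i$, the configuration $Z$ is uniform, and given $Z=z$ the counter has distribution $\mu_{m_i(z)}$.*

*Proof.* This holds for $i=1$. Suppose it holds for $i$. We have $Z_i=Y_i$, so $Z'$ is obtained from $Z$ by switching entry $i$. It is enough to consider two configurations that differ only in this entry, since step $i$ moves only between them.

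*Case 1: both have the same count $m$.* The step exchanges them, so they remain equally likely. If it ends at $z$, a stage was applied exactly when $i\in\mathrm{Top}(z)$. The counter has distribution $\mu_{m+1}$ in that case and $\mu_m$ otherwise, as required.

*Case 2: the counts differ.* Changing entry $i$ can alter the top set only by exchanging $i$ with one other candidate. So one top set contains $i$ and $h$ earlier candidates, while the other omits $i$ and contains $h+1$ earlier candidates. Both configurations have $m_{i+1}=h+1$.

Starting from the first, the counter has distribution $\mu_h$ and is left alone. Starting from the second, it has distribution $\mu_{h+1}$ and receives one trial with threshold $\theta_{h+1}$. A fair coin then chooses between the two configurations. Given either outcome, the counter has distribution
$$\tfrac12\big(\mu_h+\mu_{h+1}T_{h+1}\big)=\mu_{h+1}$$
by (1). □

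Suppose that $i\in\mathrm{Top}(Z')$. In Case 1, the expected increase of the counter is $\gamma$ by Lemma 1. In Case 2 it is also $\gamma$, because $\mu_{h+1}T_{h+1}-\mu_{h+1}=\mu_{h+1}-\mu_h$. With $Z$ taken just before step $i$, we obtain
$$\mathbb E[\Delta_i\mid Z]=\gamma\cdot\mathbb 1\big(i\in\mathrm{Top}(Z')\big).\tag{3}$$
The configuration $Z'$ is uniform and its $i^{th}$ entry is $X_i$. Averaging (3) over its other entries and over the pairs proves the identity in Theorem 1. Multiplying by $X_i$, taking expectations and summing gives $\mathbb E[\mathrm{ALG}]=\gamma_k\,\mathbb E[\mathrm{PROPHET}]$. We bound $\gamma_k$ in Section 3.1.

### 2.4 A variation that is IIF and TIF

*Proof of Corollary 3.* Write $z^k$ for the $k^{th}$ largest entry of $z$. Keep the simulation, but let $p_i$ be the expectation of $\Delta_i\cdot\mathbb 1(X_i>Z^k)$, with $Z$ taken just before step $i$. This only lowers $p_i$, so the hiring rule remains feasible.

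The event $X_i>Z^k$ implies $i\in\mathrm{Top}(Z')$, and $(Z,X_i)$ is distributed as $(Y,X_i)$. By (3),
$$\Pr[\mathrm{ALG}\text{ hires }i\mid X_i=x]=\gamma_k\Pr[Y^k<x],$$
which depends on neither $i$ nor the order.

Finally, $X_i>Y^k$ holds almost surely whenever $X_i$ is among the $k-1$ largest entries of $(X_i,Y_{-i})$, a vector distributed as $X$. So the algorithm earns at least $\gamma_k$ times the expected sum of the $k-1$ largest values. That expected sum is at least $(1-\frac1k)\mathbb E[\mathrm{PROPHET}]$. □

## 3 Evaluating the Ratio

In this section $\gamma$ is a variable and $\varepsilon=1-\gamma$. Call an array $\Phi_m(c)\ge0$, for $0\le m,c\le k$, a *certificate for $\gamma$* if $\Phi_m(0)\ge\gamma m$, $\Phi_k(k)=0$, and
$$\Phi_{m-1}(c)+\Phi_m(c-1)-2\Phi_m(c)\le\varepsilon\qquad(m,c\ge1).\tag{4}$$
Induction on $m+c$ gives $D\le\Phi$. A certificate therefore proves $\gamma_k\ge\gamma$.

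### 3.1 General $k$

Take $\varepsilon=1/(\sqrt k+\frac12)$ and $b=k\varepsilon$, so that $(1+\gamma)^2=4b\varepsilon$. Let $\psi(y)=y-1+e^{-y}$ for $y\ge0$, and $\psi(y)=0$ for $y<0$. Define
$$\Phi_m(c)=b\,\psi(y),\qquad y=1-\frac{c-\gamma m}b.$$
Then $\Phi\ge0$ and $\Phi_k(k)=0$. Since $\psi(y)\ge y-1$, we also have $\Phi_m(0)\ge\gamma m$.

The left side of (4) is $b\,[\psi(y-\gamma/b)+\psi(y+1/b)-2\psi(y)]$. For $y<0$, it is at most its value at $y=0$. For $y\ge0$, we use $\psi(s)\le s-1+e^{-s}$, valid for all real $s$, to bound it by
$$\varepsilon+be^{-y}\big(e^{\gamma/b}+e^{-1/b}-2\big).$$
This is at most $\varepsilon$, because
$$e^{\gamma/b}+e^{-1/b}=2e^{-\varepsilon/(2b)}\cosh\frac{1+\gamma}{2b}\le2\exp\Big(-\frac{\varepsilon}{2b}+\frac{(1+\gamma)^2}{8b^2}\Big)=2.$$
So $\Phi$ is a certificate, which completes the proof of Theorem 1. □

### 3.2 $k\le8$

Consider an infinite sequence of independent letters, each equally likely to be $\mathsf x$ or $\mathsf y$. Let $S$ be the number of $\mathsf y$'s at the first moment when they outnumber the $\mathsf x$'s. This moment is almost surely finite.

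Conditioning on the first letter, $f(z)=\mathbb E[z^S]$ satisfies $2f=z+f^2$. Hence $f(z)=1-\sqrt{1-z}$. Expanding $(1-f(z))/(1-z)=(1-z)^{-1/2}$ gives $\Pr[S>r]=t_r$. Since $t_r=2(r+1)t_{r+1}-2rt_r$, we get
$$\mathbb E[\min(S,m)]=2mt_m,\qquad\mathbb E[\min(S-1,m)]=2mt_m-(1-t_m).\tag{5}$$

Now let $k\le8$ and $\gamma=\beta_k$. The table in Section 1.1 shows that $\beta_1<\dots<\beta_8<\frac34$. Set $\Phi_m(0)=\gamma m$, set $\Phi_m(c)=0$ for $c>m$, and define $\Phi_m(c)$ for $1\le c\le m$ by equality in (4).

**Lemma 3.** *For $1\le m\le k$, we have $\Phi_m(m)=1-t_m-2mt_m\varepsilon=2mt_m(\gamma-\beta_m)$.*

*Proof.* Unroll the recursion from $(m,m)$ along random letters, where $\mathsf y$ lowers the subscript and $\mathsf x$ lowers the argument. Each step contributes $-\varepsilon/2$. The walk ends in one of two ways:

- The $\mathsf y$'s get ahead by one. The final value is $0$.
- The $m^{th}$ $\mathsf x$ appears first, which has probability $\Pr[S>m]=t_m$. The final value is $\gamma(\#\mathsf x-\#\mathsf y)$.

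By optional stopping, $\#\mathsf x-\#\mathsf y$ has mean zero at the end. So the expected final value is $\gamma(1-t_m)$, and the expected number of steps is $2\,\mathbb E[\#\mathsf x]=2\,\mathbb E[\min(S-1,m)]$. Now apply (5). □

We check that $\Phi$ is a certificate. Lemma 3 gives $\Phi_k(k)=0$ and $\Phi_m(m)\ge0$.

The difference $\Phi_m(c)-\Phi_{m-1}(c)$ is thus nonnegative at $c=0$ and at $c=m$. For $0<c<m$, it is the average of the corresponding differences at $(m-1,c)$ and $(m,c-1)$. By induction all these differences are nonnegative, and so $\Phi\ge0$.

Inequality (4) is immediate unless $c=m+1$, where it reads $\Phi_m(m)\le\varepsilon$. Since $\varepsilon\ge\frac14$, it suffices that $4(1-t_m)\le1+2mt_m$, or equivalently $(2m+4)t_m\ge3$. Equality holds at $m=1$. Passing from $m$ to $m+1$ multiplies $(2m+4)t_m$ by $\frac{(m+3)(2m+1)}{(m+2)(2m+2)}\ge1$.

We conclude that $\gamma_k\ge\beta_k$ for $k\le8$.

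### 3.3 Tightness

Fix any $k$ and a $\rho$-competitive comparison-based algorithm. We show that $\rho\le\beta_k$.

**Removing the indices.** A set $I=\{i_1<\dots<i_r\}\subseteq[n]$ and a word $w\in\{\mathsf x,\mathsf y\}^r$ describe the following input. If $w_\ell=\mathsf x$ then $X_{i_\ell}>0$, and if $w_\ell=\mathsf y$ then $Y_{i_\ell}>0$. These positive numbers increase with $\ell$, and all other values and samples are zero.

For $w_\ell=\mathsf x$, let $\alpha_\ell(I,w)$ be the probability of hiring $i_\ell$. This is well-defined because the algorithm is comparison-based. We have $\sum_\ell\alpha_\ell(I,w)\le k$. As the algorithm is online, $\alpha_\ell(I,w)$ is unchanged if we delete the $\mathsf x$'s after position $\ell$, along with their indices.

By Ramsey's theorem, for each $N$ there are an $n$ and an $N$-element set $H_N\subseteq[n]$ such that, for all $\ell$ and all words of length at most $N$, the number $\alpha_\ell(I,w)$ varies by at most $1/N$ over $I\subseteq H_N$. Pass to a subsequence of $N$ along which all these numbers converge.

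The limits inherit the two properties above. In particular, the limiting probability of hiring an $\mathsf x$ has the form $\alpha(u,r)$, where $u$ is the word before it and $r$ is the number of $\mathsf y$'s after it. We use these limits to count expected hires in a word.

**Removing the past.** Let $u_L$ be a uniformly random word of $\mathrm{Poisson}(2L)$ length. Choose a sequence $L\to\infty$ along which $\mathbb E[\alpha(u_L,r)]$ converges for every $r$. Call the limit $a_r$, and put $A(s)=a_0+\dots+a_{s-1}$.

Appending a fixed number of random letters to $u_L$ does not change these limits. Indeed, a fixed shift of a $\mathrm{Poisson}(2L)$ variable changes its distribution by $o(1)$ in total variation.

Append $T$ random letters to $u_L$ and read them from right to left, up to a stopping time $\tau\le T$. Let $S_\tau$ count the $\mathsf y$'s read. We claim that
$$\lim_L\ \mathbb E[\text{hires among the letters read}]=\mathbb E[A(S_\tau)].\tag{6}$$
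To see this, condition on the letters read so far, and suppose that $r$ of them are $\mathsf y$'s. The next letter is fair, and the word to its left is independent of everything read. So it contributes $a_r/2$ to the left side in the limit. It also raises $A$ by $a_r/2$ in expectation. Summing over the letters gives (6).

**The supply constraint.** Stop when the $\mathsf y$'s first outnumber the $\mathsf x$'s, or after $T$ letters. At most $S-1$ of the letters read are $\mathsf x$'s. Letting $T\to\infty$ in (6), monotone convergence gives
$$\mathbb E[A(S)]\le\mathbb E[\min(S-1,k)].\tag{7}$$

**The competitive constraint.** Fix $\lambda>0$. Let each candidate in $H_N$ take a fixed positive value with probability $(L+\lambda)/N$, and be zero otherwise. All other candidates are always zero. The positive values increase with the index. They lie in $(1,1+\frac1N)$ for the last $\lfloor N\lambda/(L+\lambda)\rfloor$ members of $H_N$, and in $(0,\frac1N)$ for the rest.

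As $N\to\infty$, the probability that some candidate has both a positive sample and a positive value vanishes. The input word converges in distribution to $u_L$ followed by an independent random word of $\mathrm{Poisson}(2\lambda)$ length. In the limit, hires are worth $0$ in the first part and $1$ in the second.

Apply $\rho$-competitiveness and let $N\to\infty$. Then condition on the length $T$ of the second part and apply (6) with $\tau=T$. The number of hires is at most $k$, so bounded convergence gives, for $P_\lambda\sim\mathrm{Poisson}(\lambda)$,
$$\mathbb E[A(P_\lambda)]\ge\rho\,\mathbb E[\min(P_\lambda,k)].\tag{8}$$

**Combining the constraints.** Let $\nu(d\lambda)=\lambda^{-3/2}d\lambda/(2\sqrt\pi)$ on $(0,\infty)$. The identity $\sqrt s=\int(1-e^{-\lambda s})\,\nu(d\lambda)$ gives
$$1-\sqrt{1-z}=\int\big(e^{-\lambda(1-z)}-e^{-\lambda}\big)\,\nu(d\lambda).$$
Comparing coefficients, $\Pr[S=s]=\int\Pr[P_\lambda=s]\,\nu(d\lambda)$ for every $s\ge1$. Both $A$ and $\min(\cdot,k)$ vanish at $0$, so integrating (8) yields $\mathbb E[A(S)]\ge\rho\,\mathbb E[\min(S,k)]$. By (7) and (5),
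$$\rho\le\frac{\mathbb E[\min(S-1,k)]}{\mathbb E[\min(S,k)]}=\beta_k.$$

Algorithm 1 is comparison-based, so $\gamma_k\le\beta_k$, with equality for $k\le8$ by Section 3.2. For $k\ge9$, Theorem 1 and the standard bound $t_k\le1/\sqrt{\pi k}$ give
$$\frac{1-\gamma_k}{1-\beta_k}\le\frac{2/\sqrt\pi}{\big(1-\frac1{\sqrt{\pi k}}\big)\big(1+\frac1{2\sqrt k}\big)}.$$
The right side decreases with $k$ and is below $1.192$ at $k=9$. This proves Theorem 2. □

## 4 XOS Auctions with Any Supply

We use one standard property of XOS valuations. For each valuation $v$ and bundle $B$, there are *supporting weights* $a_j(v,B)\ge0$, zero for $j\notin B$, such that
$$\sum_ja_j(v,B)=v(B),\qquad v(C)\ge\sum_{j\in C}a_j(v,B)\quad\text{for all }C\subseteq B.$$
We fix one choice of these weights.

### 4.1 The algorithm

As in Section 2.3, condition on the pair of valuations of each buyer. Let $(B_i(z))_i$ be an optimal allocation for the configuration $z$, with ties broken by a fixed rule. Let $\mathcal F_i$ record which member of the pair is the sample for each of the buyers $i,\dots,n$. This determines $X_i$.

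**Algorithm 2: Single-Sample XOS Algorithm for Any Supply**

When buyer $i$ arrives:

1. For each earlier buyer, choose one of her two valuations with a fresh fair coin. Call the result $Z_{<i}$, and let $Q_i=B_i(Z_{<i},X_i,Y_{>i})$.
2. For each $j\in Q_i$, let $N_{ij}$ be the number of copies of $j$ already given away. Choose $\theta\in[0,k_j]$, as a function of $\mathcal F_i$, so that
$$\mathbb E[q_\theta(N_{ij})\mid\mathcal F_i]=1-\Big(\frac{k_j}{k_j+1}\Big)^{k_j}.$$
Give $j$ to buyer $i$ with probability $q_\theta(N_{ij})$.

The algorithm knows both valuations of every earlier buyer. It can therefore find the conditional distribution of $N_{ij}$ by replaying its earlier steps under every assignment of these pairs.

### 4.2 Algorithm is well-defined

Fix a good $j$, and write $K=k_j$, $N_i=N_{ij}$ and $g_c=1-(\frac K{K+1})^c$. These numbers increase with $c$ and satisfy
$$1-K(g_c-g_{c-1})=g_c.\tag{9}$$
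By continuity, the threshold in step 2 exists provided that $\Pr[N_i<K\mid\mathcal F_i]\ge g_K$. Define
$$U_i(c)=\mathbb E[\min(N_i,c)\mid\mathcal F_i],\qquad M_i=\mathbb E\big[\#\{l<i:j\in B_l(Y)\}\mid\mathcal F_i\big].$$
Note that $M_i\le K$.

**Lemma 4.** *For every $i$, we have $U_i(c)\ge g_cM_i$ for $0\le c\le K$, with equality at $c=K$. Moreover, $\Pr[N_i<K\mid\mathcal F_i]\ge g_K$.*

*Proof.* The first statement implies the second, since by (9)
$$\Pr[N_i<K\mid\mathcal F_i]=1-U_i(K)+U_i(K-1)\ge1-(g_K-g_{K-1})M_i\ge g_K.$$

The first statement is trivial for $i=1$. Assume it for $i$, so that step $i$ can be carried out. Let $p=\Pr[j\in Q_i\mid\mathcal F_i]$. Given $\mathcal F_i$, the bundle $Q_i$ depends only on fresh coins, so it is independent of $N_i$. The threshold form of $q_\theta$ gives, as in Lemma 1, for $c\ge1$,
$$\mathbb E[\min(N_{i+1},c)\mid\mathcal F_i]=U_i(c)+p\min\{g_K,\ 1-U_i(c)+U_i(c-1)\}.$$
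Since $p\le1$, the right side is nondecreasing in both $U_i(c)$ and $U_i(c-1)$. By the inductive hypothesis and (9), it is at least
$$g_cM_i+p\min\{g_K,\ 1-(g_c-g_{c-1})M_i\}\ge g_c(M_i+p).$$
For $c=K$ it equals $g_K(M_i+p)$.

Given $\mathcal F_{i+1}$, the configuration $(Z_{<i},X_i,Y_{>i})$ is distributed as $Y$. Hence $\mathbb E[M_i+p\mid\mathcal F_{i+1}]=M_{i+1}$. Taking expectations given $\mathcal F_{i+1}\subseteq\mathcal F_i$ completes the induction. □

### 4.3 The competitive ratio

The number $1-(\frac K{K+1})^K$ increases with $K$. So, given $\mathcal F_i$ and $Q_i$, buyer $i$ receives each good of $Q_i$ with probability at least $1-(\frac k{k+1})^k$. By the supporting weights, her expected value is at least this fraction of $X_i(Q_i)$.

The configuration $(Z_{<i},X_i,Y_{>i})$ is uniform, so $\mathbb E[X_i(Q_i)]=\mathbb E[X_i(B_i(X))]$. Summing over the buyers proves Theorem 4(a). □

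## 5 XOS Auctions with Large Supply

Theorem 4(b) is trivial for $k<64$, so assume $k\ge64$. Let $K_j=\lfloor k_j/2\rfloor$.

### 5.1 The algorithm

For a set $P$ of buyers with valuations $v_i$, and for $u\in(0,1]$, let $\mathrm{LP}(P,u)$ denote the following program, and also its value:
$$\begin{aligned}\text{Maximize}\quad&\sum_{i\in P}\sum_Bv_i(B)\,x_{i,B}\\ \text{subject to}\quad&\sum_Bx_{i,B}=1\quad\text{for each }i\in P,\\&\sum_{i\in P}\sum_{B\ni j}x_{i,B}\le uK_j\quad\text{for each good }j,\qquad x\ge0.\end{aligned}$$
The empty bundle is allowed. We always use the lexicographically first optimal solution.

**Algorithm 3: Single-Sample XOS Algorithm for Large Supply**

1. Give each buyer an independent uniform *side* $\sigma_i\in\{1,2\}$, *time* $u_i\in(0,1]$, and random *seed*. The times are unrelated to the arrival order.
2. For a side $h$, a buyer $i$ and a valuation $v$, define bids as follows. Take the buyers of side $h$ with times less than $u_i$, using their samples, and add buyer $i$ with valuation $v$. Solve the program for this set with $u=u_i$. Use the seed of $i$ to draw a bundle $Q_i^h(v)$ from the distribution $x_{i,\cdot}$, and put $b_{ij}^h(v)=a_j(v,Q_i^h(v))$.
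3. For each side $h$ and good $j$, run Algorithm 1 with $K_j$ selections on the buyers with $\sigma_i\ne h$. Use $b_{ij}^h(Y_i)$ as the sample and $b_{ij}^h(X_i)$ as the value.
4. A buyer with $\sigma_i\ne h$ receives those goods of $Q_i^h(X_i)$ whose runs hire her.

At most $2K_j\le k_j$ copies of good $j$ are used. Each buyer's value is at least the sum of her successful bids.

Condition on the sides, times and seeds, and on the samples of side $h$. Each bid function $b_{ij}^h$ is now fixed. Every run on the opposite side is then an ordinary single-sample instance, to which Theorem 1 applies. Let $W_j^h$ be the sum of the $K_j$ largest numbers $b_{ij}^h(Y_i)$ with $\sigma_i\ne h$. Since samples and values have the same distribution,
$$\mathbb E[\mathrm{ALG}]\ge\Big(1-\frac1{\sqrt{\lfloor k/2\rfloor}}\Big)\sum_{h,j}\mathbb E[W_j^h].\tag{10}$$

From now on we fix $Y$ and write $\mathrm{OPT}$ for its optimal welfare. By symmetry we take $h=1$. Abbreviate $b_{ij}=b_{ij}^1(Y_i)$. This bid is defined for buyers on both sides, and it does not depend on $\sigma_i$.

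We will use the following estimate twice.

**Lemma 5.** *Let $c>0$ and $s\ge0$. If random variables $N\ge0$ and $\Lambda\le c$ satisfy $\mathbb E[(N-\Lambda)^2]\le s^2\,\mathbb E[N]$, then $\mathbb E[\min(N,c)]\ge(1-s/\sqrt c)\,\mathbb E[N]$.*

*Proof.* We have $(N-c)_+\le|N-\Lambda|\cdot\mathbb 1(N>c)$. The Cauchy–Schwarz and Markov inequalities give $\mathbb E[(N-c)_+]\le s\sqrt{\mathbb E[N]}\cdot\sqrt{\mathbb E[N]/c}$. □

### 5.2 The bids are large enough

**Lemma 6.** $\displaystyle\mathbb E\Big[\sum_{i:\sigma_i=2}\sum_jb_{ij}\Big]\ge\frac12\Big(1-\frac1k\Big)\Big(1-2\sqrt{\frac2k}\Big)\mathrm{OPT}.$

*Proof.* Since $b_{ij}$ is independent of $\sigma_i$, we may sum over side $1$ instead. Let $P_u=\{i:\sigma_i=1,\ u_i\le u\}$. This set contains each buyer independently with probability $u/2$.

Given $\sigma_i=1$ and $u_i=u$, the expected total bid of $i$ equals her expected contribution to $\mathrm{LP}(P_u,u)$ given $i\in P_u$. The first event has density $\frac12$ and the second has probability $u/2$. So the expectation in the lemma equals
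$$\int_0^1\frac{\mathbb E[\mathrm{LP}(P_u,u)]}u\,du.\tag{11}$$

To bound the integrand, take an optimal allocation $(B_i)$ for $Y$. Let $C_j$ count the buyers $i\in P_u$ with $j\in B_i$, and put $c_j=uk_j/2$. Let each such buyer keep $j$ with probability $(1-\frac1k)\min(1,c_j/C_j)$. The resulting distributions over bundles are feasible for $\mathrm{LP}(P_u,u)$, because $(1-\frac1k)c_j\le uK_j$.

By symmetry among the buyers who hold $j$ in the optimal allocation, each of them belongs to $P_u$ and keeps $j$ with probability
$$\frac u2\Big(1-\frac1k\Big)\frac{\mathbb E[\min(C_j,c_j)]}{\mathbb E[C_j]}.$$
The variable $C_j$ is binomial with mean at most $c_j$. Lemma 5 applies with $\Lambda=\mathbb E[C_j]$ and $s=1$. Using the supporting weights of the bundles $B_i$, we get
$$\mathbb E[\mathrm{LP}(P_u,u)]\ge\frac u2\Big(1-\frac1k\Big)\Big(1-\sqrt{\frac2{uk}}\Big)\mathrm{OPT}.$$
Substituting into (11) proves the lemma. □

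### 5.3 The bids nearly fit the supply

**Lemma 7.** *For every good $j$,*
$$\mathbb E[W_j^1]\ge\Big(1-\frac{1+\sqrt2}{\sqrt{K_j}}\Big)\,\mathbb E\Big[\sum_{i:\sigma_i=2}b_{ij}\Big].$$

*Proof.* Fix $t\ge0$. Let $I_i=\mathbb 1(b_{ij}>t)$, and let $N_1$ and $N_2$ be the sums of $I_i$ over sides $1$ and $2$. They have the same mean, which we call $\eta$.

*Forward in time.* Condition on all times and seeds, and reveal the sides in increasing order of time. The indicator $I_i$ is determined before the fair coin $\sigma_i$ is revealed. So $N_2-N_1$ is a sum of martingale differences $\pm I_i$, and
$$\mathbb E[(N_2-N_1)^2]=\sum_i\mathbb E[I_i]=2\eta.\tag{12}$$

*Backward in time.* Now condition only on the sides. Let $u$ decrease from $1$ to $0$, and reveal the time and seed of each buyer of side $1$ when $u$ reaches her time. Given what has been revealed, the remaining buyers have independent uniform times in $(0,u)$ and fresh seeds. Each of them is therefore reached at rate $1/u$.

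If buyer $i$ is reached at time $u$, her bundle is drawn from the solution $x$ of $\mathrm{LP}(P_u,u)$. This solution depends on the set $P_u$, but not on which member is reached. A bid above $t$ requires a bundle containing $j$. Hence the process that counts such bids has intensity
$$\lambda(u)=\frac1u\sum_{i\in P_u}\sum_Bx_{i,B}\,\mathbb 1\big(a_j(Y_i,B)>t\big)\le K_j.$$
Its final count is $N_1$, and its total compensator is $\Lambda=\int_0^1\lambda(u)\,du\le K_j$. The count minus its compensator is a bounded martingale with unit jumps and quadratic variation $N_1$. Therefore
$$\mathbb E[(N_1-\Lambda)^2]=\eta.\tag{13}$$

By (12), (13) and the triangle inequality in $L^2$, we have $\mathbb E[(N_2-\Lambda)^2]\le(1+\sqrt2)^2\eta$. Lemma 5 gives
$$\mathbb E[\min(N_2,K_j)]\ge\Big(1-\frac{1+\sqrt2}{\sqrt{K_j}}\Big)\mathbb E[N_2].$$
Now integrate over $t\ge0$. The integral of $\min(N_2,K_j)$ is $W_j^1$, and the integral of $N_2$ is the sum of the bids from side $2$. □

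### 5.4 The competitive ratio

Combine (10) with Lemmas 6 and 7 for both sides, and average over $Y$. All the factors lie in $[0,1]$, so their product is at least one minus the sum of the losses:
$$\frac{\mathbb E[\mathrm{ALG}]}{\mathbb E[\mathrm{PROPHET}]}\ge1-\frac1k-2\sqrt{\frac2k}-\frac{2+\sqrt2}{\sqrt{\lfloor k/2\rfloor}}.$$
For $k\ge64$ we have $\lfloor k/2\rfloor\ge63k/128$. The three losses are then at most $0.13/\sqrt k$, $2.83/\sqrt k$ and $4.87/\sqrt k$. Their sum is below $8/\sqrt k$, which proves Theorem 4(b). □

## 6 Open Questions

For $k\ge9$, the best comparison-based ratio lies between $\gamma_k$ and $\beta_k$, and we have not determined it. Theorem 2 also says nothing about algorithms that use the magnitudes of the samples. Can such an algorithm beat $\frac7{12}$ with two selections?

Our ratios for XOS auctions are smaller than $\gamma_k$ when $k\ge2$. We do not know whether many goods are really harder than one when only a single sample is available.

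Finally, it would be good to recover the advantages of the threshold rule in [1]. Can $\gamma_k$ be reached exactly in polynomial time, or against an adversary who chooses the order after seeing the values?

## References

[1] Q. McIntyre, E. Steinberg, P. Westbrook, and E. Zhang. "Estimated Prophet: The Prophet Inequality in Fair, Sample, and Multi-Selection Settings". Manuscript, August 2023.

[2] U. Krengel and L. Sucheston. "On semiamarts, amarts, and processes with finite value". In: *Probability on Banach Spaces* 4 (1978), pp. 197–266.

[3] A. Rubinstein, J. Z. Wang, and S. M. Weinberg. "Optimal Single-Choice Prophet Inequalities from Samples". In: *ITCS* 2020.

[4] K. Pashkovich and A. Sayutina. "Single Sample Prophet Inequality for Uniform Matroids of Rank 2". arXiv:2306.17716.

[5] P. Nuti and P. Westbrook. "Static Pricing for Single Sample Multi-unit Prophet Inequalities". arXiv:2409.07719.

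[6] P. D. Azar, R. Kleinberg, and S. M. Weinberg. "Prophet Inequalities with Limited Information". In: *SODA* 2014.

[7] M. Hajiaghayi, R. Kleinberg, and T. Sandholm. "Automated Online Mechanism Design and Prophet Inequalities". In: *AAAI* 2007.

[8] H. Abdi, K. Banihashem, M. Hajiaghayi, and D. Mittal. "On the Strong Matroid Secretary Conjecture and Beyond". arXiv:2609.19118.

[9] H. Abdi, K. Banihashem, M. Hajiaghayi, Z. Huang, D. Mittal, and S. Singla. "As Easy as Rank One: Optimal Algorithms for Matroid Secretary and Single-Sample Matroid Prophet". arXiv:2611.08869.

[10] A. Cristi and J. Zhang. "An Optimal Single-Sample Prophet Inequality for XOS Valuations". arXiv:2612.38511.

[11] H. Kaplan and D. Naori. "Optimal Single-Sample Prophet Inequalities for Matching with Vertex Arrivals and Combinatorial Auctions with XOS Valuations". arXiv:2612.42074.

[12] M. Arsenis and R. Kleinberg. "Individual Fairness in Prophet Inequalities". In: *EC* 2022.

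[13] R. Ghuge, S. Singla, and Y. Wang. "Single-Sample and Robust Online Resource Allocation". arXiv:2505.02963.

[14] M. Faw, S. Singla, and Y. Wang. "Online Allocation using Few Samples". arXiv:2609.17343.

[15] S. Alaei. "Bayesian Combinatorial Auctions: Expanding Single Buyer Mechanisms to Many Buyers". In: *SIAM Journal on Computing* 43.2 (2014), pp. 930–972.

[16] J. Jiang, W. Ma, and J. Zhang. "Tight Guarantees for Multi-unit Prophet Inequalities and Online Stochastic Knapsack". In: *SODA* 2022.

[17] J. Correa, P. Dütting, F. Fischer, and K. Schewior. "Prophet Inequalities for I.I.D. Random Variables from an Unknown Distribution". In: *EC* 2019.

[18] S. Chawla, T. Dang, Z. Huang, and Y. Wang. "Multi-Unit Combinatorial Prophet Inequalities". arXiv:2505.16054.

[19] S. Chawla and T. Dang. "Single-Sample Prophet Inequalities: A Combinatorial to Single-Item Reduction". arXiv:2610.03660.

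[20] P. Dütting, T. Kesselheim, B. Lucier, R. Reiffenhäuser, and S. Singla. "Online Combinatorial Allocations and Auctions with Few Samples". arXiv:2409.11091.

[21] T. Kesselheim, K. Radke, A. Tönnis, and B. Vöcking. "Primal Beats Dual on Online Packing LPs in the Random-Order Model". In: *STOC* 2014.
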